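# THE SUPPORT COST OF EVERY INTERACTION ORDER IN NOISY LATENT CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gap between additive and Bayes prediction does not tell us what intermediate interaction orders achieve, or whether their value survives label noise. We answer both questions for latent parity tasks of rank $r$ in which a fraction $p<1/2$ of the support labels is flipped. For every order $q$, fixed or growing with $r$, we determine the support requirement up to a factor $1+o(1)$. When $1\ll q\ll r$, it is $q2^{r/q}/(e(1-2p)^2)$. An explicit capacity curve covers larger orders and identifies when they match Bayes sample efficiency. Below that point, one formula gives the limiting risk throughout the critical window. The lower bounds allow arbitrary input-dependent coefficients and rest on a matrix paving inequality for random linear maps. For $q=o(r)$, the same support requirements hold under independent flips.

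## 1 INTRODUCTION

An in-context predictor must turn labelled supports into an answer for a new query. Anonymous (2026) grade such predictors by the number $q$ of support labels allowed in one term. For clean latent parity, their main theorem (Theorem 6) identifies the optimal order-$q$ risk with the probability that no *route*, a set of supports summing to the query, has size at most $q$. It follows that additive prediction needs $\Theta(2^r)$ supports and Bayes prediction needs $O(r)$. At intermediate orders, their Theorem 8 places the risk between $(1-s)_+$ and $1/(1+s)$, where $s$ is the expected number of short routes. Their Remark 10 leaves the limit in this window undetermined.

Label noise changes the problem. A long route is then barely correlated with the answer, so a predictor must combine exponentially many routes. These routes share labels, and suitable signed weights might cancel their errors. This raises the question: *how many supports does the best order-$q$ predictor need when it can exploit every dependence among noisy routes?*

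We show that such cancellation is asymptotically unavailable up to and through the threshold. Our contributions are:

- **A risk law for clean and noisy labels.** One formula gives the limiting risk, including its critical window. With noise, the error is exponentially small in $q$ (Theorem 3).
- **Sharp support requirements at every order.** We find the leading constant for every $q$ and every $p<1/2$. Order $q$ matches Bayes sample efficiency exactly when $q/r$ asymptotically reaches $(\frac12-\sqrt{p(1-p)})/(1-h_2(p))$, where $h_2$ is binary entropy (Theorem 4).
- **An extension to independent flips.** The constants are unchanged for $q=o(r)$, and the rates are unchanged for all $q$ (Theorem 6).

## 2 RELATED WORK

**Interaction spaces.** The hierarchy, the latent-code family, and the use of character orthogonality and pairwise independence come from Anonymous (2026). For $p=0$, their bounds already imply Theorem 4(b). Low-degree estimation is studied by Schramm & Wein (2022) and Sohn & Wein (2025). Yu & Zadik (2026) obtain a lower bound for a random-linear-code task through noise stability. Here degree counts labels only and may be proportional to the sample size.

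**Statistical decoding.** Voting over short parity checks goes back to Al Jabri (2001). The closest precursor of our threshold is Debris-Alazard & Tillich (2017). Assuming that checks vote independently, they compute how many are needed and identify the critical relative weight $\frac12-\sqrt{p(1-p)}$. Equating checks needed with checks available gives the curve $C_p$ below. Later work analyses particular scores and removes independence assumptions (Carrier et al., 2022; Meyer-Hilfiger & Tillich, 2023). Our contribution is the matching converse for all code-dependent weights, together with the risk inside the window. Bogdanov et al. (2026) lower-bound the size of threshold distinguishers with preprocessing. That is a different restriction, and their bounds are tight up to constants in the exponent.

**Random-code limit laws.** Hao et al. (2019), influenced by the moment calculations of Linial & Mosheiff (2020), prove a Gumbel law for minimum distance at constant rate. Our clean case is a coset analogue that includes vanishing rates. It also uses moments.

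**Classical tools.** We estimate Krawtchouk polynomials through consecutive ratios, following McEliece et al. (1977) and Kalai & Linial (1995). Random paving theorems control submatrices on independently sampled indices (Bourgain & Tzafriri, 1991; Tropp, 2008), whereas routes are not even four-wise independent. We therefore expose one linear equation at a time. This adapts to matrices an idea used for scalar potentials by Guruswami et al. (2002) and Jaber et al. (2025).

## 3 JOINT EVIDENCE UNDER LABEL NOISE

### 3.1 Episodes and interaction spaces

Let $z,U_0,U_1,\dots,U_n$ be independent and uniform in $\mathbb F_2^r$, with index $0$ denoting the query. The predictor sees $H=(U_0G,\dots,U_nG)$, where $G$ is a fixed or independently drawn binary matrix of full row rank. The labels are

$$Y_0=(-1)^{\langle z,U_0\rangle},\qquad Y_i=(-1)^{\langle z,U_i\rangle}\xi_i\quad(1\le i\le n).$$

The noise $\xi\in\{\pm1\}^n$ is independent of everything else and has $t$ minus signs in uniformly random positions.

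Fix $p\in[0,1/2)$. Call $t$ *typical* if $|t-pn|\le n^{2/3}$, requiring $t=0$ when $p=0$. Under **fixed-count noise**, $t$ is any deterministic typical value, such as $\lfloor pn\rfloor$. Under **independent noise**, $t\sim\mathrm{Bin}(n,p)$. Both reduce to the original family at $p=0$.

The space $\mathcal V_q$ is spanned by functions of $H$ and at most $q$ support labels. Write

$$R(\mathcal V_q)=\min_{g\in\mathcal V_q}\mathbb E(Y_0-g)^2,\qquad n_q(\epsilon)=\min\{n:R(\mathcal V_q)\le\epsilon\}.$$

Taking $q=\infty$ gives $R^\star$ and $n_{\rm Bayes}$. Throughout, $\log$ has base two, and

$$\rho=1-2p,\qquad \delta_p=\tfrac12-\sqrt{p(1-p)}.$$

### 3.2 Prediction as regression on routes

For $a\in\mathbb F_2^n$, let $|a|$ be its weight, $Ta=\sum_i a_iU_i$, and $\xi^a=\prod_i\xi_i^{a_i}$. The candidate subsets and the available routes are

$$B=\{a:|a|\le q\},\qquad A=\{a\in B:Ta=U_0\}.$$

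**Proposition 1 (Route regression).** *Under either noise law,*

$$R(\mathcal V_q)=\mathbb E_A\min_{w\in\mathbb R^A}\mathbb E_\xi\Big(1-\sum_{a\in A}w_a\xi^a\Big)^2.\tag{1}$$

Without noise this is $\Pr(A=\varnothing)$, the original identity. With noise, a route of size $j$ has bias given by a normalised Krawtchouk polynomial,

$$\kappa_j=\kappa_j(t)=\mathbb E[\xi^a\mid t]=\binom nj^{-1}\sum_i(-1)^i\binom ti\binom{n-t}{j-i}.$$

Define the *route signal* $s$ by

$$\lambda_j=\binom nj\kappa_j^2,\qquad \Lambda=\sum_{j\le q}\lambda_j,\qquad s=2^{-r}\Lambda.\tag{2}$$

Given $t$, the products $\xi^a$ have covariance $\Sigma_{ab}=\kappa_{|a+b|}-\kappa_{|a|}\kappa_{|b|}$. We measure the scope for cancellation by

$$\Delta(t)=\mathbb E_A\|(I-\Sigma_A)_+\|\in[0,1].$$

Here $\Sigma_A$ is the principal submatrix on $A$, $(\cdot)_+$ is the spectral positive part, and the operator norm of an empty matrix is zero.

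**Proposition 2 (Ridge comparison).** *Let $q\le n$, $\nu_j=2^{-r}\binom nj$, and*

$$L=\min_{w\in\mathbb R^{q+1}}\Big\{\mathbb E_t\Big(1-\sum_{j\le q}\nu_jw_j\kappa_j(t)\Big)^2+\sum_{j\le q}\nu_jw_j^2\Big\}.\tag{3}$$

*Then $L-\mathbb E_t\Delta(t)\le R(\mathcal V_q)\le L$. Under fixed-count noise, $L=1/(1+s)$.*

Appendix A proves both propositions. The main work is to bound $\Delta$.

## 4 RISK AND SAMPLE EFFICIENCY AT EVERY ORDER

### 4.1 The risk law

For $0<\beta\le1$, let $N\sim\mathrm{Poisson}(s/\beta)$ and set

$$\Psi(\beta,s)=\mathbb E\,\frac{1-\beta}{1-\beta+\beta N},$$

with $0/0=1$. In particular, $\Psi(1,s)=e^{-s}$.

**Theorem 3 (Latent-code risk law).** *Consider fixed-count noise and fix $0<\delta<\delta_p$.*

*(a) As $r\to\infty$, uniformly over $n$ and $1\le q\le\delta n$,*

$$R(\mathcal V_q)=\Psi(\rho^{2q},s)+o(1).$$

*(b) If $p>0$, there are $c_0,q_0>0$, depending only on $p,\delta$, such that for every $r$ and $q_0\le q\le\delta n$,*

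$$\frac1{1+s}-2^{-c_0q}\le R(\mathcal V_q)\le\frac1{1+s}.$$

For part (b), we impose the $r$ equations defining $A$ in two batches. After the first batch, every row of $I-\Sigma$ has small Euclidean norm. Its positive part is then a contraction with small diagonal. The second batch makes the operator norm of that contraction small. For clean labels or fixed order, the critical window contains only a Poisson number of routes, which gives the remaining cases of (a). Appendices B–D contain the proofs.

### 4.2 Support-sample complexity

Define the *order-limited capacity*

$$C_p(u)=\frac2{\ln2}\int_0^{\min(u,\delta_p)}\operatorname{arcosh}\frac{\rho}{2\sqrt{v(1-v)}}\,dv.\tag{4}$$

It increases strictly until $u=\delta_p$, where it reaches the Shannon capacity $1-h_2(p)$. For clean labels it equals $h_2(u)$ on $[0,1/2]$.

**Theorem 4 (Sharp support requirements).** *Consider fixed-count noise, fix $\epsilon\in(0,1)$, and let $r\to\infty$.*

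*(a) For fixed $q\ge1$, let $s_\epsilon$ solve $\Psi(\rho^{2q},s_\epsilon)=\epsilon$. Then*

$$n_q(\epsilon)\sim\rho^{-2}\,(q!\,s_\epsilon\,2^r)^{1/q}.$$

*(b) For any $q=q(r)\to\infty$, including $q=\infty$, we have $n_q(\epsilon)\sim n_*$, where $n_*$ is the unique solution of*

$$n_*\,C_p(q/n_*)=r.\tag{5}$$

*In particular,*

$$n_{\rm Bayes}\sim\frac r{1-h_2(p)},\qquad n_q\sim\frac{q\,2^{r/q}}{e\rho^2}\quad(1\ll q\ll r),$$

*and $n_q\sim n_{\rm Bayes}$ if and only if $\liminf q/r\ge\delta_p/(1-h_2(p))$.*

Noise therefore costs exactly a factor $\rho^{-2}$ at all growing sublinear orders. The risk law also gives the shape of the interaction spectrum $I_q=R(\mathcal V_{q-1})-R(\mathcal V_q)$.

**Corollary 5 (Shape of the spectrum).** *Under fixed-count noise, let $n=\lceil\alpha r\rceil$ with $\alpha(1-h_2(p))>1$. Define $u_*\in(0,\delta_p)$ by $C_p(u_*)=1/\alpha$, and put $\vartheta=2^{C_p'(u_*)}>1$. Let $q_*$ be the first order with signal at least one, and let $s_*$ be that signal. Then $q_*/n\to u_*$ and, for each fixed $j\in\mathbb Z$,*

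$$R(\mathcal V_{q_*+j})=o(1)+\begin{cases}\exp(-s_*\vartheta^j),&p=0,\\ (1+s_*\vartheta^j)^{-1},&p>0.\end{cases}$$

Any fixed positive noise rate thus turns a discrete Gumbel spectrum into a discrete logistic one. Proofs are in Appendix E.

### 4.3 Independent flips

With independent flips, the predictor must also cope with an unknown error count.

**Theorem 6 (Independent noise).** *Fix $0<p<1/2$ and consider independent noise.*

*(a) Theorem 4(a) holds unchanged. For $r,q\to\infty$,*

$$(1-o(1))\,n_*\le n_q(\epsilon)\le O(n_*),$$

*and $n_q(\epsilon)\sim n_*$ if also $q=o(r)$.*

*(b) There is $\delta_0=\delta_0(p)>0$ such that $R(\mathcal V_q)=L+o(1)$ as $q\to\infty$, uniformly in $r$ and $n\ge q/\delta_0$.*

The lower bounds condition on the count. The upper bound mixes several route sizes to cancel its fluctuations (Appendix F).

## 5 DISCUSSION

The additive and Bayes benchmarks are the endpoints of an explicit trade-off between interaction order and support size. Under noise, the relevant quantity is the total squared bias of the available routes.

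Two cases remain unresolved. For $q/n\ge\delta_p$, we locate the transition but do not determine the risk inside it. For independent flips with $q$ proportional to $r$, we do not evaluate the leading constant. All results concern the squared loss of oracle predictors in $\mathcal V_q$. They do not bound the cost of finding routes, or the risk after a nonlinear readout.

## AI USE STATEMENT

An AI system produced this manuscript, including its proofs. The proofs have not been machine-checked.

## A PROOFS FOR ROUTE REGRESSION

*Proof of Proposition 1.* The members of $\mathcal V_q$ are the functions $g=\sum_{a\in B}w_a(H)Y^a$. We have

$$(Y_0-g)^2=(1-Y_0g)^2,\qquad Y_0Y^a=(-1)^{\langle z,Ta+U_0\rangle}\xi^a.$$

Fix the latent inputs, $G$ and $\xi$. The mean of $1-Y_0g$ over $z$ is $1-\sum_{a\in A}w_a\xi^a$. Its mean square is at least the square of this mean, with equality if $w$ vanishes outside $A$. Since $G$ is injective, $H$ determines $A$. The minimisers in (1) are therefore admissible coefficients. □

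*Proof of Proposition 2.* The event $a\in A$ says that $(a,1)$ lies in the kernel of the uniform matrix $[T\mid U_0]$. These events have probability $2^{-r}$ and are pairwise independent. Also, $\sum_{|a|=j}\xi^a=\binom nj\kappa_j(t)$.

Choose $w_a=w_{|a|}$. For fixed $\xi$, the sum $\sum_{a\in A}w_a\xi^a$ has mean $\sum_j\nu_jw_j\kappa_j(t)$ and variance at most $\sum_j\nu_jw_j^2$. This proves the upper bound.

Now regard (3) as a function $L(\nu)$ of any nonnegative vector $\nu$. In $L^2(t)$, the ridge identity gives

$$L(\nu)=\Big\langle1,\Big(I+\sum_j\nu_j\,\kappa_j\otimes\kappa_j\Big)^{-1}1\Big\rangle=\max_\phi\Big\{2\mathbb E\phi-\mathbb E\phi^2-\sum_j\nu_j(\mathbb E\phi\kappa_j)^2\Big\}.$$

Thus $L(\nu)$ is convex and at most one. For deterministic $t$ and the stated $\nu$, it equals $1/(1+s)$.

Fix $A$. Let $N_j$ count its routes of size $j$, and put $D=\mathbb E_t\|(I-\Sigma_A)_+\|$. Splitting conditional bias and variance gives

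$$\mathbb E_\xi\Big(1-\sum_aw_a\xi^a\Big)^2\ge\mathbb E_t\Big(1-\sum_aw_a\kappa_{|a|}\Big)^2+(1-D)\|w\|_2^2.$$

Averaging $w$ within each size preserves the first term and cannot increase the second. The right side is therefore at least $(1-D)L(N_0,\dots,N_q)\ge L(N_0,\dots,N_q)-D$. Since $\mathbb EN_j=\nu_j$, Jensen's inequality finishes the proof. □

## B ROUTE BIASES

In Appendices B and C, fix $0<p<1/2$ and $0<\delta<\delta_p$. Constants depend only on $p,\delta$, and all estimates are uniform over typical $t$.

### B.1 The capacity curve

For $0<x<1$ and $0\le u<1/2$ with $4u(1-u)\le x^2$, let

$$\tau_x(u)=\frac{x+\sqrt{x^2-4u(1-u)}}{2(1-u)}.$$

This is the larger root of $(1-u)y^2-xy+u=0$. It starts at $\tau_x(0)=x$ and decreases in $u$, by implicit differentiation. When the roots are distinct, $\tau_x(u)^2$ exceeds their product $u/(1-u)$. Comparing derivatives shows that

$$C_p(u)=h_2(u)+2\int_0^u\log\tau_\rho(v)\,dv\qquad(u\le\delta_p).\tag{6}$$

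Substitute $\operatorname{arcosh}(\rho/g)=\int_g^\rho(x^2-g^2)^{-1/2}dx$ into (4) and exchange the integrals. The inner integral over $v$ is $\frac12\operatorname{artanh}x$, so

$$C_p(\delta_p)=\frac1{\ln2}\int_0^\rho\operatorname{artanh}x\,dx=1-h_2(p).\tag{7}$$

### B.2 Growth and off-centre decay

**Lemma 7 (Bias estimates).** *There are $c,K>0$ such that the following hold for large $n$ and $1\le q\le\delta n$.*

*(i) $\log\Lambda=nC_p(q/n)+o(q)$ as $q\to\infty$. If $j/n\to u\in(0,\delta]$, then $\lambda_{j+1}/\lambda_j\to2^{C_p'(u)}$.*

*(ii) $\kappa_j^2\ge2^{-Kj}$ and $\lambda_{j+1}\ge2^c\lambda_j$ for $j\le\delta n$.*

*(iii) $\kappa_j^2\le2^{-c\min(j,n-j)}$ for all $j$.*

*(iv) $\sum_{b\in B}\kappa_{|a+b|}^2\le3\cdot2^{-c|a|}\Lambda$ for all $a\in B$.*

Parts (i) and (ii) also hold for $p=0$, where they are standard binomial estimates.

*Proof.* By (6), $C_p-h_2$ is strictly decreasing on $[0,\delta_p]$. Using (7), choose $\delta'\in(\delta,\delta_p)$ with

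$$1-h_2(p)-h_2(\delta')<C_p(\delta)-h_2(\delta).\tag{8}$$

Put $J=\lfloor\delta'n\rfloor$ and $x=1-2t/n=\rho+O(n^{-1/3})$. For large $n$ there is a constant $\gamma<1$ with $u/((1-u)\tau_x(u)^2)\le\gamma$ on $[0,\delta']$.

**Consecutive ratios.** Multiplying $\sum_i\xi_i=nx$ by $\xi^a$ and taking expectations gives

$$nx\,\kappa_j=j\kappa_{j-1}+(n-j)\kappa_{j+1}.$$

Let $y_j=\kappa_{j+1}/\kappa_j$, so that $y_0=\tau_x(0)$. With $u=j/n$, the recurrence becomes

$$y_j-\tau_x(u)=\frac{u}{(1-u)\,y_{j-1}\tau_x(u)}\,\big(y_{j-1}-\tau_x(u)\big).$$

Inductively, $y_{j-1}\ge\tau_x(u-1/n)\ge\tau_x(u)$, so the prefactor lies in $[0,\gamma]$. Since $\tau_x$ is uniformly Lipschitz on $[0,\delta']$, we obtain

$$y_0\ge y_1\ge\dots\ge y_J,\qquad 0\le y_j-\tau_x(j/n)\le O(1/n).\tag{9}$$

The ratios are bounded away from zero, and

$$\frac{\lambda_j}{\lambda_{j+1}}=\frac{u+1/n}{(1-u)y_j^2}\le\gamma+O(1/n).$$

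This proves (ii) and the ratio limit in (i). Summing $\log y_j$ gives

$$\log\kappa_q^2=2n\int_0^{q/n}\log\tau_\rho(v)\,dv+O(qn^{-1/3}).\tag{10}$$

The rest of (i) follows from (6), from $\log\binom nq=nh_2(q/n)+O(\log(q+1))$, and from $\lambda_q\le\Lambda\le(q+1)\lambda_q$.

**Large weights.** Since $\prod_i\xi_i=(-1)^t$, we have $\kappa_{n-j}^2=\kappa_j^2$. Parseval's identity gives $\sum_{j=0}^n\lambda_j=2^n/\binom nt$. Combining this with (8)–(10),

$$\kappa_j^2\le\frac{2^n}{\binom nt\binom nJ}\le2^{-cn}\kappa_i^2\qquad(J\le j\le n-J,\ \ i\le\delta n).\tag{11}$$

For $j\le J$, (9) gives $0<\kappa_j\le x^j$. Together these prove (iii).

**Shifted balls.** Fix $i\le q$, and put $u=i/n$ and $y=y_i^2$. Monotonicity of the ratios gives $\kappa_j^2\le\kappa_i^2y^{j-i}$ for every $j\le J$. Let $\bar a$ be the complement of $a$. Symmetry and (11) give

$$\kappa_{|a+b|}^2\le\kappa_i^2\big(y^{|a+b|-i}+y^{|\bar a+b|-i}+2^{-cn}\big).\tag{12}$$

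Take $b$ uniform of weight $i$. For any fixed $v$, we have $|v+b|-i=|v|-2|v\cap b|$, and $|v\cap b|$ is hypergeometric. A convex function of a hypergeometric variable has expectation at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence

$$\mathbb E_b\,y^{|v+b|-i}\le\big((1-u)y+u/y\big)^{|v|}.$$

The base is bounded away from one, because

$$1-(1-u)y-\frac uy=(1-y)(1-u)\Big(1-\frac u{(1-u)y}\Big)\ge\frac{(1-x^2)(1-\gamma)}2.$$

Since $|\bar a|\ge|a|$, averaging (12) gives $\mathbb E_b\kappa_{|a+b|}^2\le3\cdot2^{-c|a|}\kappa_i^2$, after decreasing $c$. Multiply by $\binom ni$ and sum over $i\le q$. □

## C DECORRELATION OF NOISY ROUTES

### C.1 Two inequalities for random linear maps

**Lemma 8 (Kernel moments).** *Let $Q$ be a uniform binary matrix with $\ell$ rows, and let $f\ge0$ be a function on nonzero vectors. For every integer $m\ge1$,*

$$\mathbb E\Big(\sum_{0\ne v\in\ker Q}f(v)\Big)^m\le\Big(2^{-\ell}\sum_vf(v)+2^m\max_vf(v)\Big)^m.$$

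*Proof.* Expand the power. A tuple of rank $d$ lies in the kernel with probability $2^{-\ell d}$. Its last vector either lies in the span of the others, which leaves at most $2^m$ choices, or contributes a further factor $2^{-\ell}$. Sum over that vector and repeat. □

**Lemma 9 (Paving by linear maps).** *Let $M$ be a symmetric matrix indexed by $S\subseteq\mathbb F_2^n$, with $0\preceq M\preceq I$ and all diagonal entries at most $\eta$. Let $Q$ be a uniform $\ell\times n$ binary matrix, and put $M^Q_{ab}=M_{ab}\mathbf 1\{Qa=Qb\}$. For every even $k\ge4$,*

$$\mathbb E\operatorname{tr}(M^Q)^k\le|S|\,\max\{(3/4)^\ell,\ 4^k\eta\}^k.$$

*Proof.* Assume $S\ne\varnothing$. Let $X_j$ be the matrix obtained from the first $j$ rows of $Q$, and put $m_j=(\mathbb E\operatorname{tr}X_j^k/|S|)^{1/k}$. If $v$ is the next row and $D=\operatorname{diag}((-1)^{\langle v,a\rangle})$, then

$$X_{j+1}=\tfrac12(X+X'),\qquad X=X_j,\quad X'=DXD.$$

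Every $X_j$ is thus positive semidefinite and has the same diagonal as $M$. The triangle inequality for the Schatten norm $\|\cdot\|_k$ gives $m_{j+1}\le m_j\le1$.

The matrix $X+X'$ has the same nonzero eigenvalues as

$$\begin{pmatrix}X&X^{1/2}X'^{1/2}\\X'^{1/2}X^{1/2}&X'\end{pmatrix}.$$

Separating the diagonal and off-diagonal blocks gives

$$\|X+X'\|_k\le2^{1/k}\big(\|X\|_k+\|X^{1/2}X'^{1/2}\|_k\big).\tag{13}$$

The inequality of Lieb & Thirring (1976) states that $\operatorname{tr}(X^{1/2}X'X^{1/2})^d\le\operatorname{tr}(X^dX'^d)$ for positive semidefinite $X,X'$ and $d\ge1$. Apply it with $d=k/2$. Since $\mathbb E_vD_{aa}D_{bb}=\mathbf 1\{a=b\}$,

$$\mathbb E_v\|X^{1/2}X'^{1/2}\|_k^k\le\sum_a\big((X^{k/2})_{aa}\big)^2\le\sum_aX_{aa}(X^{k-1})_{aa}\le\eta\operatorname{tr}X^{k-1}.$$

The middle step is Cauchy–Schwarz. Jensen's inequality gives $\mathbb E\operatorname{tr}X^{k-1}/|S|\le m_j^{k-1}$. Minkowski's inequality applied to (13) now yields

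$$m_{j+1}\le2^{1/k-1}\big(m_j+\eta^{1/k}m_j^{1-1/k}\big).$$

Whenever $m_j\ge4^k\eta$, the right side is at most $2^{-3/4}\cdot\frac54m_j\le\frac34m_j$. Since the sequence is nonincreasing, the lemma follows. □

### C.2 The smallest covariance eigenvalue

**Proposition 10 (Route decorrelation).** *There are $c_0,q_0>0$ such that $\Delta(t)\le2^{-c_0q}$ whenever $t$ is typical, $q_0\le q\le\delta n$, and $s\le2^{c_0q}$.*

*Proof.* **Deterministic bounds.** Let $d=\lfloor\theta q\rfloor$ for a small constant $0<\theta<1-2\delta$, and let $B_d$ be the Hamming ball of radius $d$. Lemma 7(ii) gives $|B_d|\le2^{Kd-c(q-d)}\Lambda$. For suitable $\theta,\sigma>0$ and all large $q$, we therefore have

$$|B_d|\le2^{-\sigma q}\Lambda,\qquad |B|\le2^{Kq}\Lambda.\tag{14}$$

For $a,b\in B$, note that $n-|a+b|\ge\theta q$ and $\Sigma_{ab}^2\le2\kappa_{|a+b|}^2+2\kappa_{|a|}^2\kappa_{|b|}^2$. After decreasing $\sigma$, Lemma 7(iii)–(iv) gives, for every $a\in B\setminus B_d$,

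$$(1-\Sigma_{aa})^2\le2^{-\sigma q},\qquad \max_{b\in B:\,|a+b|>d}\Sigma_{ab}^2\le2^{-\sigma q},\qquad \sum_{b\in B}\Sigma_{ab}^2\le2^{-\sigma q}\Lambda.\tag{15}$$

Assume $s\le2^{\sigma q/4}$. Since $|B_d|\ge1$, (14) implies $r\ge3\sigma q/4$. Set $\ell=\lfloor\sigma q/4\rfloor$ and $r'=r-\ell$, so that $2^{-r'}\Lambda\le2^{\sigma q/2}$.

**The first batch.** Let $T'$ consist of the first $r'$ rows of $T$. Let $A'\subseteq B$ be the set of solutions of the first $r'$ equations in $Ta=U_0$. By (14),

$$\mathbb E|A'|=2^{-r'}|B|\le2^{(K+\sigma)q}.$$

Also by (14), except with probability $2^{1-\sigma q/2}$, neither $A'$ nor $\ker T'\setminus\{0\}$ meets $B_d$.

For $a\in B\setminus B_d$, define

$$Z_a=\sum_{v\in\ker T':\ |v|>d,\ a+v\in B}\Sigma_{a,a+v}^2.$$

For fixed $m$ and large $q$, Lemma 8 and (15) give $\mathbb EZ_a^m\le(2^{1-\sigma q/2})^m$. The event $a\in A'$ is independent of $T'$, because $U_0$ is uniform. Markov's inequality and a union bound give

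$$\Pr\big(\exists a\in A'\setminus B_d:\ Z_a>2^{-\sigma q/4}\big)\le2^{(K+\sigma)q}\,(2^{1-\sigma q/4})^m.$$

For a large enough constant $m$, this is $2^{-\Omega(q)}$.

There is thus an event $\mathcal G$ of probability $1-2^{-\Omega(q)}$, determined by the first batch, on which every row of $I-\Sigma_{A'}$ has squared norm at most $\eta^2:=2^{1-\sigma q/4}$.

**The second batch.** Put $M=(I-\Sigma_{A'})_+$. Covariance matrices are positive semidefinite, so $0\preceq M\preceq I$. On $\mathcal G$,

$$M_{aa}^2\le(M^2)_{aa}\le\big((I-\Sigma_{A'})^2\big)_{aa}\le\eta^2.$$

Restricting $I-\Sigma_{A'}\preceq M$ to $A$ gives $\|(I-\Sigma_A)_+\|\le\|M_A\|$.

The last $\ell$ rows of $T$ form a uniform matrix $Q$, independent of the first batch. The set $A$ is a fibre of $Q$ within $A'$, so $M_A$ is a diagonal block of $M^Q$. Lemma 9 gives

$$\Delta(t)\le\Pr(\mathcal G^c)+2^{(K+\sigma)q/k}\max\{(3/4)^\ell,4^k\eta\}.$$

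For a large enough constant $k$, this is $2^{-\Omega(q)}$. Choose $c_0\le\sigma/4$ small enough and $q_0$ large enough. □

## D PROOF OF THE RISK LAW

**Lemma 11 (Poisson route counts).** *Fix $\delta<1/2$. If $n\to\infty$, $1\le q\le\delta n$, and $2^{-r}|B|\to\mu<\infty$, then $|A|$ converges in law to $\mathrm{Poisson}(\mu)$.*

*Proof.* Let $a_1,a_2,\dots$ be independent and uniform in $B$. Fourier inversion gives

$$e_l:=\Pr(a_1+\dots+a_{2l-1}\in B)=|B|\,2^{-n}\sum_v\big(\mathbb E(-1)^{\langle v,a_1\rangle}\big)^{2l},$$

so $e_l$ is nonincreasing in $l$.

We claim that $e_2\to0$. It suffices to treat fixed $q$ and $q\to\infty$. For fixed $q$, the vectors $a_1,a_2,a_3$ have weight $q$ and disjoint supports with probability tending to one.

For $q\to\infty$, the level sizes of $B$ grow geometrically, so $|a_i|\ge q-\sqrt q$ with probability tending to one. For fixed $v$ and uniform $b$ of weight $i\le q$, the variable $|v+b|$ has mean $i+|v|(1-2i/n)$ and variance at most $q$. Two applications of Chebyshev's inequality give, with probability tending to one,

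$$|a_1+a_2|\ge q-o(q),\qquad |a_1+a_2+a_3|\ge(2-2\delta-o(1))q>q.$$

This proves the claim.

Call a subset of $B$ independent if the vectors $(a,1)$ are linearly independent. A minimal dependent set has even size $2l\ge4$, sums to zero, and lies in $A$ with probability $2^{-r(2l-1)}$. Hence

$$\Pr(A\text{ is dependent})\le\sum_{l\ge2}\frac{(2^{-r}|B|)^{2l-1}e_l}{(2l)!}\le e_2\exp(2^{-r}|B|)\to0.$$

Fix $m$. Since $|B|\to\infty$, almost all ordered $m$-tuples in $B$ are independent. The expected number of independent $m$-tuples in $A$ therefore tends to $\mu^m$. This differs from the $m$th factorial moment of $|A|$ by at most

$$\big(\mathbb E|A|^{2m}\big)^{1/2}\Pr(A\text{ is dependent})^{1/2}.$$

The first factor is bounded, by Lemma 8 applied to $[T\mid U_0]$. All factorial moments thus converge to those of $\mathrm{Poisson}(\mu)$. □

*Proof of Theorem 3.* If $s\le2^{c_0q}$, part (b) follows from Propositions 2 and 10. Otherwise its lower bound is negative, and Proposition 2 gives its upper bound.

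For (a), first observe that

$$\frac{1-\beta}{1+s}\le\Psi(\beta,s)\le\frac1{1+s}.\tag{16}$$

The lower bound follows from Jensen's inequality. For the upper bound, the fraction defining $\Psi$ equals $\min_w\{(1-w\beta N)^2+w^2\beta(1-\beta)N\}$. At fixed $w$ the expectation is $(1-ws)^2+w^2s$, and we take $w=1/(1+s)$.

To prove uniformity, take any parameter sequence with $r\to\infty$. Pass to a subsequence on which $s$ converges in $[0,\infty]$ and each of $n,q$ is constant or tends to infinity.

- If $n$ is constant, $A$ is empty with probability tending to one, and both sides of (a) tend to one.
- If $s\to\infty$, both sides tend to zero by Proposition 2 and (16).
- If $p>0$ and $q\to\infty$, apply part (b) and (16).

In the remaining cases, $\beta=\rho^{2q}$ is constant and $2^{-r}|B|=s/\beta+o(1)$, so Lemma 11 applies. If $p=0$, then $R(\mathcal V_q)=\Pr(A=\varnothing)=e^{-s}+o(1)$.

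Finally, suppose $q$ is constant. The expected number of routes of size below $q$ is $O(1/n)$. So is the expected number of overlapping pairs of distinct routes. For $N\ge1$ disjoint routes of size $q$, symmetry and convexity make equal weights optimal in (1). The conditional risk is then

$$1-\frac{N\kappa_q^2}{1+(N-1)\kappa_{2q}}\longrightarrow\frac{1-\beta}{1-\beta+\beta N},\tag{17}$$

because $\kappa_j\to\rho^j$ for fixed $j$. Conditional risks lie in $[0,1]$, so Lemma 11 finishes the proof. □

## E SUPPORT-SAMPLE COMPLEXITY

*Proof of Theorem 4.* For bounded $n$ the risk tends to one, so we need only consider $n\to\infty$.

**Fixed order.** Here $s\sim2^{-r}(\rho^2n)^q/q!$. The function $\Psi(\rho^{2q},\cdot)$ decreases continuously and strictly from one to zero. Theorem 3(a) therefore gives part (a).

**Separation from the threshold.** Put $F(n)=nC_p(q/n)$ for real $n>0$. For $0<v<\delta_p$,

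$$-vC_p''(v)=\frac{\rho(1-2v)}{(\ln2)(1-v)\sqrt{\rho^2-4v(1-v)}}\ge1,$$

since $\rho^2(1-2v)^2\ge\rho^2-4v(1-v)$. Consequently,

$$F'(n)=\int_0^{\min(q/n,\,\delta_p)}-vC_p''(v)\,dv\ge\min(q/n,\delta_p).$$

Thus $F$ increases strictly from zero to infinity, and $n_*$ is well defined. Also $n_*\ge r$, because $C_p\le1$. Fix $\eta>0$ and put $g=\frac\eta{1+\eta}\min(q,\delta_pn)$. Integrating the bound on $F'$ gives

$$F(n)-r\ge g\ \text{ if }n\ge(1+\eta)n_*,\qquad r-F(n)\ge g\ \text{ if }n\le\frac{n_*}{1+\eta}.\tag{18}$$

We show that the risk tends to zero along every sequence of the first kind, and to one along every sequence of the second. Pass to a subsequence with $q/n\to u\in[0,\infty]$.

**The case $u<\delta_p$.** Lemma 7(i) gives $\log s=F(n)-r+o(q)$. By (18), $s\to\infty$ or $s\to0$, respectively. Theorem 3 gives the claim.

**The case $u\ge\delta_p$.** Now $F(n)=n(1-h_2(p))+o(n)$ and $g=\Omega(n)$. On sequences of the first kind, choose $\delta<\delta_p$ so close to $\delta_p$ that $nC_p(\delta)-r=\Omega(n)$. Order $\lfloor\delta n\rfloor\le q$ then has vanishing risk, by Lemma 7(i) and Proposition 2.

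On sequences of the second kind, we use the usual counting converse. Reveal the latent inputs, which can only lower the risk, and let $\pi$ be the posterior of $z$. Parseval's identity over the uniform query gives

$$1-R^\star\le\mathbb E\sum_z\pi(z)^2\le\mathbb E\max_z\pi(z)\le\frac{2^{n-r}}{\binom nt}.$$

The last step holds because there are $2^n$ label vectors and, given the inputs, each pair $(z,Y)$ has probability at most $2^{-r}/\binom nt$. The bound tends to zero by (18). This proves $n_q\sim n_*$.

**Consequences.** Put $u=q/n_*$, so that $q/r=u/C_p(u)$. If $q=o(r)$, then $u\to0$. The expansion $C_p(u)=u\log(e\rho^2/u)+O(u^2)$ then gives the stated formula.

Taking $q=\infty$ gives the Bayes requirement. Finally, $n_*\sim r/(1-h_2(p))$ exactly when $\liminf u\ge\delta_p$. Since $u/C_p(u)$ is continuous and strictly increasing, this is the stated condition on $q/r$. □

*Proof of Corollary 5.* Lemma 7(i) gives $q_*/n\to u_*$. Within bounded distance of $q_*$, the ratios $\lambda_{j+1}/\lambda_j$ tend to $\vartheta$. By Lemma 7(ii), lower levels contribute a geometrically decaying tail. The signal at order $q_*+j$ is therefore $(1+o(1))s_*\vartheta^j$. Apply Theorem 3. □

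## F INDEPENDENT FLIPS

**Lemma 12 (Extrapolation across route sizes).** *Under independent noise with $p>0$, there are $\delta_0>0$ and a function $\omega$, with $\omega(u)\to0$ as $u\to0$, such that the following holds. If $q\to\infty$ and $u=q/n\le\delta_0$, then*

$$L\le o(1)+2^{\,r-F(n)+q\omega(u)+o(q)}.$$

*Proof.* We use Richardson extrapolation. Put $V=(1-\rho^2)/\rho^2$. Choose $\delta_0$ so that both $u^{1/4}$ and $4e^3Vu^{1/4}$ are at most $1/2$ for $u\le\delta_0$. Let $m=\lfloor qu^{1/4}\rfloor$, and let $\alpha_{q-m},\dots,\alpha_q$ be the Lagrange weights satisfying

$$\sum_j\alpha_jP(j)=P(0)\quad\text{for every polynomial }P\text{ of degree at most }m.$$

The product formula gives $|\alpha_j|=\prod_{i\ne j}i/|i-j|\le\binom qm\binom m{q-j}$. Hence $W:=\sum_j|\alpha_j|\le2^m\binom qm$. In (3), choose $\nu_jw_j=\alpha_j\rho^{-j}$ at these levels and zero elsewhere.

**The squared error.** Write $\xi_i=\rho(1+\sqrt V\zeta_i)$, where the $\zeta_i$ are independent with mean zero and variance one. Averaging $\xi^a$ over $|a|=j$ gives

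$$\rho^{-j}\kappa_j(t)=\sum_{S\subseteq[n]}V^{|S|/2}\,\frac{\binom j{|S|}}{\binom n{|S|}}\prod_{i\in S}\zeta_i.$$

The products are orthonormal. The weights $\alpha_j$ reproduce the constant term and cancel all terms with $1\le|S|\le m$. Since $\binom ql/\binom nl\le u^l$, the first term of (3) equals

$$\sum_{l=m+1}^q\frac{V^l}{\binom nl}\Big(\sum_j\alpha_j\binom jl\Big)^2\le W^2\sum_{l=m+1}^q(Vu)^l\binom ql.$$

For $m<l\le q$, both $\binom qm$ and $\binom ql$ are at most $(eq/l)^l\le(eu^{-1/4})^l$. In particular, $W\le(2eu^{-1/4})^l$. The error is therefore at most $\sum_{l>m}(4e^3Vu^{1/4})^l$. This tends to zero, because every subsequence has a further subsequence with $u\to0$ or $m\to\infty$.

**The penalty.** Since $m\le q/2$, we have $\binom nq/\binom n{q-m}\le(2/u)^m$. The second term of (3) is at most

$$\frac{2^rW^2(2/u)^m}{\binom nq\rho^{2q}}\le\frac{2^{r+q\omega(u)}}{\binom nq\rho^{2q}},\qquad \omega(u)=2h_2(u^{1/4})+u^{1/4}\log(8/u).$$

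Finally, (6) and $\tau_\rho\le\rho$ give $\log\big(\binom nq\rho^{2q}\big)\ge F(n)-o(q)$. □

*Proof of Theorem 6.* Take $c_0$ from Proposition 10 with $\delta=\delta_p/2$. Decrease $\delta_0$ so that $\delta_0\le\delta_p/2$ and $\omega\le\min(1,c_0)/4$ on $(0,\delta_0]$.

**Fixed order.** The argument leading to (17) applies with $\kappa_j$ replaced by $\mathbb E\xi^a=\rho^j$. It gives $R(\mathcal V_q)\to\Psi(\rho^{2q},s)$ whenever $2^{-r}(\rho^2n)^q/q!\to s<\infty$. Theorem 4(a) follows as before.

**Lower bound for growing order.** Revealing $t$ can only lower the optimal risk, and $t$ is typical with probability tending to one as $n\to\infty$. Appendix E applies to every sequence of typical counts. The risk therefore tends to one whenever $n\le n_*/(1+\eta)$.

**Upper bounds.** If $q=o(r)$, take $n=\lceil(1+\eta)n_*\rceil$. Then $q/n\to0$, and (18) with Lemma 12 gives $R(\mathcal V_q)\le L\to0$. If $q\le\delta_0r$, the same argument works at $n=\lceil2n_*\rceil$, where $F(n)-r\ge q/2$. For larger $q$, use order $\lfloor\delta_0r\rfloor$, which needs $O(r)=O(n_*)$ supports. This proves (a).

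**The ridge formula.** Let $q\le\delta_0n$. If $F(n)-r>c_0q/2$, Lemma 12 gives $0\le R(\mathcal V_q)\le L\to0$. Otherwise, Lemma 7(i) gives $s\le2^{c_0q}$ for all typical $t$ and large $q$. Proposition 10 then gives $\mathbb E_t\Delta(t)\to0$, and Proposition 2 proves (b). □
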